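# The Oracle Complexity of the Pareto Front in Strongly Quasiconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how many values and subgradients are needed to approximate, within $\varepsilon$, the Pareto front of $m$ Lipschitz strongly quasiconvex functions on a convex body in $\mathbb R^n$, with $n$ and $m$ fixed. Consider first the interior of the front, the part at a fixed small distance from the fronts of all subproblems. For $n\ge m-1$, we prove that its worst-case cost is $\varepsilon^{-\sigma(n,m)+o(1)}$, where $\sigma$ is given by an explicit min–max formula. For four objectives and $n=3,\dots,7$, the exponents are $2,\ 19/8,\ 11/4,\ 53/18,\ 3$. The upper bound is attained by a deterministic method that only asks whether $f_i(x)\le s$. The lower bound holds for randomized methods that receive values and strong subgradients. For the whole front, we prove that the exponent $m-1$ of the usual grid of scalarizations is optimal if and only if $n\ge 3m-5$.

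**KEYWORDS**

Multiobjective optimization; Strong quasiconvexity; Pareto front; Oracle complexity; Nonsmooth optimization; Self-concordance.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be compact and convex with nonempty interior, let $m\ge2$, and let $F=(f_1,\dots,f_m):K\to\mathbb R^m$ be continuous. We consider the problem
$$\min_{x\in K}F(x).\tag{MOP}$$
Its trade-offs are encoded by the Pascoletti–Serafini value function [17],
$$V(r):=\min_{x\in K}\max_{1\le i\le m}\,(f_i(x)-r_i),\qquad r\in\mathbb R^m .$$
Let $V_i$ be defined in the same way with the $i$-th objective omitted, and put $\mathbf 1:=(1,\dots,1)$. We use the following terms.

(i) The *Pareto front* is $\{V=0\}$, the boundary of $F(K)+\mathbb R^m_+$. A point $x$ is weakly efficient exactly when $F(x)$ lies on it. The line $r+\mathbb R\mathbf 1$ meets the front at $r+V(r)\mathbf 1$, so approximating the front means approximating $V$ uniformly.

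(ii) For $\theta>0$, the *$\theta$-interior* of the front is the part corresponding to
$$\mathcal R_\theta:=\{r:\ V(r)\ge V_i(r)+\theta\ \text{ for all } i\}.$$
At such a point, ignoring any one objective allows all the others to improve by $\theta$. A point of the front that is not $\theta$-interior for any $\theta>0$ already comes from a subproblem.

Lara, Marcavillaca and Thang [13] study a subgradient method for (MOP) when the $f_i$ are strongly quasiconvex in the sense of Polyak [18]. Their method aims at one efficient point, and they name cutting-plane methods and complexity analysis as further goals. For a single objective, such functions admit rates of the same order as strongly convex ones [11]. For smooth multiobjective problems, there are lower bounds for finding one stationary point [19] and upper bounds for reconstructing the front [3,7].

For the front of a Lipschitz quasiconvex problem, classical ideas give two bounds, up to logarithms. Solving one scalar problem per node of a grid, as in Papadimitriou and Yannakakis [16], costs $\varepsilon^{-(m-1)}$ oracle calls. Approximating every sublevel set by a polytope [5,8] costs $\varepsilon^{-(n+1)/2}$ calls. We know of no earlier improvement on these bounds, and of no matching lower bound.

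In this paper we find the exact exponent for the interior of the front. For $n\ge m-1$, put $q:=m-2$, $\nu:=(3m-5-n)/2$, and
$$\tau:=\min_{\lambda\in[0,1]^q}\ \max_{z\in[0,1]}\Big[\nu z-\sum_{j=1}^q\min\{(z-\lambda_j)_+,\lambda_j\}\Big],\qquad \sigma(n,m):=m-1-\tau.\tag{1.1}$$
For Lipschitz strongly quasiconvex objectives and fixed $\theta$, we show that $\varepsilon^{-\sigma}$ calls suffice on $\mathcal R_\theta$, up to logarithms (Theorem 3.7). We also show that $\varepsilon^{-\sigma+o(1)}$ calls are necessary, already on the unit ball with fixed constants (Theorem 4.2). Some values of $\sigma$ are:

| $n$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| $m=3$ | 3/2 | 11/6 | 2 | 2 | 2 | 2 |
| $m=4$ | | 2 | 19/8 | 11/4 | 53/18 | 3 |

For $m\le n\le 3m-6$, the exponent $\sigma$ is strictly smaller than both classical exponents. It is always at least $m/2$, so it exceeds the exponent $(m-1)/2$ that governs the approximation of convex fronts [8]. For the whole front, we deduce that the grid can be beaten by a power of $\varepsilon$ if and only if $n<3m-5$ (Theorem 4.3).

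Several tools come from earlier work. The upper bound uses the self-concordance of log-Laplace transforms [6] and Minty's parametrization [14]. Describing a convex body by a net of local ellipsoids is an idea from geometric approximation, see [1]. The lower bound combines digit constructions in the spirit of Whitney [20] and Kolmogorov [12] with an interpolation formula modelled on Afriat's [2].

Section 2 collects the preliminaries. Section 3 presents the method and its analysis. Section 4 proves the lower bound and treats the whole front, and Section 5 states what remains open.

## 2. Preliminaries and Basic Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball and $P_K$ for the projection onto $K$. A function $f$ is *strongly quasiconvex* on $K$ with modulus $\gamma>0$ if
$$f(\lambda u+(1-\lambda)x)\le\max\{f(u),f(x)\}-\lambda(1-\lambda)\tfrac\gamma2\|u-x\|^2\tag{2.1}$$
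for all $u,x\in K$ and $\lambda\in[0,1]$. Finite maxima preserve this property. Our standing assumption is:

**(A1)** Each $f_i$ is $L$-Lipschitz and strongly quasiconvex with modulus $\gamma$ on $K$.

Put $S_i(s):=\{x\in K:f_i(x)\le s\}$. We normalize $F$ to vanish at a fixed point of $K$, so that $|f_i|\le D:=L\operatorname{diam}K$. The functions $V$ and $V_i$ are 1-Lipschitz for $\|\cdot\|_\infty$, and they decrease by $c$ when $c\mathbf 1$ is added to $r$.

A method knows $K,L,\gamma$ and $\theta$. An *oracle call* at $x\in K$ returns, for each $i$, the value $f_i(x)$ and a vector $\xi_i\neq0$ such that $\langle\xi_i,u-x\rangle\le0$ whenever $f_i(u)<f_i(x)$. Nonzero strong subgradients [10] have this property. Only oracle calls are counted.

Let $\theta\in\,]0,1]$. We write $a\lesssim b$ if $a\le C\theta^{-p}b$, where $C$ depends on $n,m,K,L,\gamma$ and $p$ depends on $n,m$. We write $a\approx b$ if $a\lesssim b\lesssim a$. The notation $\tilde O$ also hides a fixed power of $\log(1/\varepsilon)$.

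The following error bound is a variant of [11, Theorem 4].

**Lemma 2.1.** *Assume (A1). If $s\ge\min_K f_i+\theta/4$, then $\operatorname{dist}(x,S_i(s))\lesssim(f_i(x)-s)_+$ for all $x\in K$.*

**Proof.** Let $f_i(x)>s$ and let $x^*$ minimize $f_i$. Then $\|x-x^*\|\ge\theta/(4L)$. By (2.1), $f_i(x+\lambda(x^*-x))\le f_i(x)-c\lambda$ for $\lambda\in[0,1/2]$, where $c:=\gamma\theta^2/(64L^2)$. If $f_i(x)-s\le c/2$, take $\lambda=(f_i(x)-s)/c$. Otherwise use $\operatorname{dist}(x,S_i(s))\le\operatorname{diam}K$. □

A $C^3$ function $\Psi$ on a Euclidean space, with positive definite Hessian, is *self-concordant* if $|D^3\Psi(y)[v,v,v]|\le2\|v\|_y^3$, where $\|v\|_y^2:=\langle\nabla^2\Psi(y)v,v\rangle$. Let $\|\cdot\|_y^*$ be the dual norm. We recall from [15, Section 4.1] that, if $r:=\|y'-y\|_y\le1/2$, then
$$\begin{gathered}(1-r)^2\nabla^2\Psi(y)\preceq\nabla^2\Psi(y')\preceq(1-r)^{-2}\nabla^2\Psi(y),\\ \|\nabla\Psi(y')-\nabla\Psi(y)\|_y^*\le\frac r{1-r},\qquad \Psi(y')\le\Psi(y)+\langle\nabla\Psi(y),y'-y\rangle+r^2.\end{gathered}\tag{2.2}$$
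Moreover, if $y^*$ minimizes $\Psi$, then
$$\|\nabla\Psi(y)\|_y^*\le\tfrac14\ \Longrightarrow\ \|y-y^*\|_y\le2\|\nabla\Psi(y)\|^*_y.\tag{2.3}$$

For a convex body $S\subseteq K$ and $\varepsilon>0$, define
$$\Psi_S(y):=\log\int_Se^{\langle y,x\rangle}dx+\frac{\varepsilon^2}2\|y\|^2 .$$
Let $\bar x_S(y)$ and $\Sigma_S(y)$ be the mean and covariance of the probability measure $\mu_y$ on $S$ with density proportional to $e^{\langle y,x\rangle}$. Then $\nabla\Psi_S(y)=\bar x_S(y)+\varepsilon^2y$ and $\nabla^2\Psi_S(y)=\Sigma_S(y)+\varepsilon^2I$.

**Lemma 2.2.** *The function $\Psi_S$ is self-concordant. For an absolute constant $c_0>0$,*
$$\max_{u\in S}\langle y,u-\bar x_S(y)\rangle\le n,\qquad\langle\Sigma_S(y)y,y\rangle\le n(n+1),\qquad \bar x_S(y)+c_0\Sigma_S(y)^{1/2}\mathbb B\subseteq S .$$

**Proof.** A centered log-concave real random variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ by [6, Lemma 2], and $(\mathbb EZ^4)^{1/4}\le C\,\mathbb E|Z|$ by Borell's lemma [4]. The first inequality gives self-concordance. The second gives $\sup Z\ge\frac12\mathbb E|Z|\ge c_0(\mathbb EZ^2)^{1/2}$. Applied to all linear images of $\mu_y$, this proves the inclusion.

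For $y\ne0$, the depth $\max_S\langle y,\cdot\rangle-\langle y,x\rangle$ has density under $\mu_y$ proportional to $e^{-z}a(z)$, where $a(z)$ is the volume of a slice of $S$. By convexity, $a(z)/z^{n-1}$ is nonincreasing. Hence the depth is stochastically dominated by a Gamma$(n,1)$ variable, whose first two moments are $n$ and $n(n+1)$. □

Fix a small $\eta>0$. A *record* of $\Psi_S$ at $y$ is a triple $(y,g,H)$ with
$$\|g-\nabla\Psi_S(y)\|_y^*\le\eta,\qquad\tfrac12\nabla^2\Psi_S(y)\preceq H\preceq2\nabla^2\Psi_S(y).$$

**Lemma 2.3.** *If $S$ contains a known ball of radius $\varepsilon$ and $\|y\|\le\varepsilon^{-2}$, then a record at $y$ can be computed with $\tilde O(1)$ membership queries to $S$.*

**Proof.** We use the following consequences of the ellipsoid method [9, Sections 4.3, 4.4 and 4.6]. Suppose that a convex body is given by a membership oracle and by known inner and outer balls. Then one can approximately maximize a linear function over it. One can also find affine coordinates in which it lies between $\mathbb B$ and $C_n\mathbb B$. The number of queries is polynomial in the logarithms of the radii and of the accuracy.

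Find $x'\in S$ with $\langle y,x'\rangle\ge\max_S\langle y,\cdot\rangle-1$, and let $S':=\{x\in S:\langle y,x'-x\rangle\le T\}$. By the Gamma bound, $\mu_y(S\setminus S')\to0$ as $T\to\infty$, uniformly in $S$ and $y$. By the fourth moment bound and Cauchy–Schwarz, conditioning on $S'$ then changes the mean and covariance arbitrarily little in the metric of $\Sigma_S(y)$. Fix a sufficiently large $T=T(n,\eta)$.

Shrinking the known ball towards $x'$ gives a known ball of radius $\varepsilon^{O(1)}$ in $S'$. We can therefore find coordinates with $\mathbb B\subseteq S'\subseteq C_n\mathbb B$. The function $\langle y,\cdot\rangle$ varies by at most $T+1$ on $S'$. In these coordinates its gradient is thus bounded above, and the conditional covariance is bounded below, in terms of $n$ and $T$. Riemann sums on a grid whose mesh depends only on $n$ and $\eta$ now give the required mean and covariance. □

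We close this section by evaluating (1.1) in several cases.

**Lemma 2.4.** *The number $\tau$ is nondecreasing in $\nu$. Moreover:*

*(a) $\tau=0$ if $\nu\le0$, and $\tau=\frac12\,3^{-q}$ if $\nu=\frac12$. In particular, $\tau>0$ if and only if $n<3m-5$.*

*(b) $\tau\ge2^{-k-1}((k+2)\nu-q)$ for every integer $k\ge0$. Equality holds if $\nu$ is a positive integer and $k=\lfloor q/\nu\rfloor$.*

**Proof.** Monotonicity and the case $\nu\le0$ are immediate. Let $\nu=1/2$ and order an optimal $\lambda$ increasingly. Taking $z=\lambda_j$ gives $\lambda_j\le2(\tau+\sum_{i<j}\lambda_i)$, so $\tau+\sum_j\lambda_j\le3^q\tau$. Taking $z=1$ gives $\tau+\sum_j\lambda_j\ge1/2$. The entries $3^{-1},\dots,3^{-q}$ attain the resulting bound.

For (b), choose $z$ at random in $\{2^{-j}:0\le j\le k\}$ with $\mathbb P(z\ge2^{-j})=2^{j-k}$, and put $T(s):=\mathbb P(z>s)$. Then $\mathbb Ez=(k+2)2^{-k-1}$. Since $2T(2\lambda)\le T(\lambda)$ for $\lambda\ge2^{-k-1}$, we have
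$$\mathbb E\min\{(z-\lambda)_+,\lambda\}=\int_\lambda^{2\lambda}T\le2^{-k-1}$$
for every $\lambda$. This proves the inequality. For equality, divide the $q$ entries into $\nu$ chains $2^{-1},\dots,2^{-l}$ with $l\in\{k,k+1\}$. Each chain contributes $(z-2^{-l})_+$ to the sum in (1.1). □

The lemma gives every entry of the table except $n=m=4$. There $\lambda=(1/2,3/8)$ attains the bound in (b) with $k=1$. The same bound shows that $\sigma<(n+1)/2$ whenever $n\ge m$.

## 3. A Method with Shared Records

Throughout this section, (A1) holds and $n\ge m-1$. Many scalarizations depend on the same small piece of one sublevel set. The method learns each such piece only once.

### 3.1. The Algorithm

Consider $t\in\mathbb R^m$ with
$$V(t)\ge\varepsilon,\qquad V_i(t)\le-\theta/4\quad\text{for all }i.\tag{3.1}$$
For each $i$, shrink a fixed ball in $K$ towards a point attaining $V_i(t)$. This gives a point $z^i$ and a radius $\varrho\approx1$ such that
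$$z^i+\varrho\mathbb B\subseteq S_j(t_j)\quad\text{for all }j\ne i.\tag{3.2}$$
Also, $\min f_i+\theta/4\le t_i<\max f_i$, since $t_i\ge\max f_i$ would give $V(t)\le0$. Hence $\|t\|_\infty\le D$, and Lemma 2.1 applies to each $S_i(t_i)$.

Let $\mathcal Y:=\{y\in(\mathbb R^n)^m:\sum_iy_i=0\}$. Let $y(t)$ be the minimizer over $\mathcal Y$ of the strongly convex, self-concordant function
$$\Phi_t(y):=\sum_{i=1}^m\Psi_{S_i(t_i)}(y_i).$$
At this minimizer the $m$ gradients coincide. Their common value is
$$x(t)=\bar x_i+\varepsilon^2y_i(t),\qquad\text{where }\bar x_i:=\bar x_{S_i(t_i)}(y_i(t))\in S_i(t_i).$$
By Lemma 2.2, every $u\in\mathbb R^n$ satisfies
$$\langle y_i(t),u-x(t)\rangle\le n-\varepsilon^2\|y_i(t)\|^2+\|y_i(t)\|\operatorname{dist}(u,S_i(t_i)).\tag{3.3}$$

**Lemma 3.1.** *There is $C_1\lesssim1$ such that (3.1) implies $V(t)/(2L)\le\varepsilon^2\|y(t)\|\le C_1V(t)$.*

**Proof.** We have $f_i(\bar x_1)\le t_i+L\|\bar x_1-\bar x_i\|\le t_i+2L\varepsilon^2\|y(t)\|$, which gives the first inequality. For the second, let $u$ attain $V(t)$, and sum (3.3) over $i$. Lemma 2.1 gives $\varepsilon^2\|y(t)\|^2\lesssim1+V(t)\|y(t)\|$. The claim follows since $V(t)\ge\varepsilon$. □

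Put $A_0:=4L(C_1+1)+1$ and $A:=4A_0+4$. A *target* is a point $t\in(\varepsilon\mathbb Z)^m$ satisfying (3.1) and $V(t)\le A\varepsilon$. Every target has $\|y(t)\|\approx1/\varepsilon$.

We fix a small $\rho>0$ depending only on $m$, and set $\eta:=\rho/(224\sqrt m)$. We assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\approx1$ is small enough for the estimates below.

For each $i$ and each $s\in\varepsilon\mathbb Z$, the method keeps a list of records of $\Psi_{S_i(s)}$. A target $t$ is *covered* if there are records $(y_i',g_i,H_i)$ in the lists $(i,t_i)$, and a *witness* $(y,x)\in\mathcal Y\times\mathbb R^n$, such that
$$\|H_i^{1/2}(y_i-y_i')\|\le\rho,\qquad\|H_i^{-1/2}(x-g_i)\|\le\rho\qquad\text{for all }i.\tag{3.4}$$
Checking this requires no oracle call.

---

**Algorithm 1** Approximation of the interior of the front

**Step 0.** Evaluate $F$ within $\varepsilon_0$ on an $(\varepsilon_0/L)$-net of $K$. This determines all $f_i$, $V$ and $V_i$ within $2\varepsilon_0$. Use these estimates to choose a set $\mathcal R$, invariant under adding multiples of $\mathbf 1$, with $\mathcal R_\theta\subseteq\mathcal R\subseteq\mathcal R_{\theta/2}$. Set $\varepsilon:=\varepsilon_0$.

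**Step 1.** At this point $V$ is known on $\mathcal R$ within $2A_0\varepsilon$. Empty the lists. For each $r\in(\varepsilon\mathbb Z)^{m-1}\times\{0\}$ within sup-distance $\varepsilon$ of $\mathcal R$, use this estimate to choose $t\in r+\varepsilon\mathbb Z\mathbf 1$ with $\varepsilon\le V(t)\le A\varepsilon$, and run Steps 2 and 3.

**Step 2.** If $t$ is not covered, compute $y\in\mathcal Y$ with $\|y-y(t)\|_y\le\rho/16$. For every $i$, add a record at $y_i$ to the list $(i,t_i)$.

**Step 3.** Take a witness $(y,x)$ for $t$. If $\varepsilon\|y\|>2C_1+1$, replace $t$ by $t+\varepsilon\mathbf 1$ and go to Step 2. Otherwise accept $t$ as the approximate point of the front on $r+\mathbb R\mathbf 1$, with solution $P_K(x)$.

**Step 4.** When all $r$ have been treated, STOP if the accuracy suffices. Otherwise halve $\varepsilon$ and go to Step 1.

---

**Remark 1.** Step 0 can be done by bisection, and Step 2 will use only Lemma 2.3. The method therefore only asks questions of the form "$f_i(x)\le s$?". The known ball required by Lemma 2.3 is obtained by shrinking a ball in $K$ towards the approximate minimizer of $f_i$ found in Step 0.

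### 3.2. Complexity Analysis

We first justify the covering test.

**Proposition 3.2.** *Let $t$ be a target.*

*(a) If each list $(i,t_i)$ has a record at a point $y_i'$ with $\|y_i(t)-y_i'\|_{y_i'}\le\rho/4$, then $t$ is covered.*

*(b) Every witness satisfies $\varepsilon\|y-y(t)\|\le1$ and $\operatorname{dist}(x,S_i(t_i))\lesssim\varepsilon$ for all $i$.*

**Proof.** (a): By (2.2), $\|x(t)-g_i\|^*_{y_i'}\le\rho/2$. Hence $(y(t),x(t))$ is a witness.

(b): By (2.2) and (3.4), $\|\nabla\Psi_{S_i(t_i)}(y_i)-x\|^*_{y_i}$ is at most an absolute multiple of $\rho$. The vector $(x,\dots,x)$ is orthogonal to $\mathcal Y$. Thus, for small $\rho$, the gradient of $\Phi_t|_{\mathcal Y}$ at $y$ has dual norm at most $1/4$. By (2.3), $\varepsilon\|y-y(t)\|\le\|y-y(t)\|_y\le1$.

In particular, $\|y_i'\|\lesssim1/\varepsilon$. Writing $S=S_i(t_i)$, we also have $\|x-\nabla\Psi_S(y_i')\|^*_{y_i'}\le3\rho$, so
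$$x\in\bar x_S(y_i')+\varepsilon^2y_i'+3\rho\,\Sigma_S(y_i')^{1/2}\mathbb B+3\rho\varepsilon\mathbb B .$$
The inclusion in Lemma 2.2 completes the proof when $3\rho\le c_0$. □

It follows that Algorithm 1 is well defined. The points chosen in Step 1 are targets, because $V_i(t)\le V(t)-\theta/2+2\varepsilon\le-\theta/4$. They are covered after Step 2. If Step 3 increases $t$, then $V(t)>2\varepsilon$ by Lemma 3.1, so the new point is again a target. If it accepts $t$, then $0<V(t)\le(A_0-1)\varepsilon$. At the end of the stage, $V$ is therefore known on $\mathcal R$ within $A_0\varepsilon$, as the next stage requires. The returned solutions are optimal for their scalarizations up to an error $\lesssim\varepsilon$.

**Proposition 3.3.** *For an uncovered target, Step 2 costs $\tilde O(1)$ queries.*

**Proof.** Start from $y=0$. Compute records $(y_i,g_i,H_i)$, and let $v\in\mathcal Y$ minimize $\sum_i\langle g_i,v_i\rangle$ subject to $\sum_i\langle H_iv_i,v_i\rangle\le1$. Then $\|v\|_y\le\sqrt2$.

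If the minimum is at most $-4\eta\sqrt m$, replace $y$ by $y+\eta v$ and repeat. By (2.2), this lowers $\Phi_t$ by at least $\eta^2/2$. Otherwise the gradient of $\Phi_t|_{\mathcal Y}$ has dual norm at most $7\eta\sqrt m$. Then (2.3) gives $\|y-y(t)\|_y\le\rho/16$, and we stop.

To bound the number of iterations, integrate only over the copy of $S$ shrunk towards $\bar x_S(y)$ by the factor $(1+\|y\|\operatorname{diam}K)^{-1}$. This gives
$$\Psi_S(y)\ge\Psi_S(0)+\langle y,\bar x_S(y)\rangle-1-n\log(1+\|y\|\operatorname{diam}K).$$
Since $\sum_i\langle y_i(t),\bar x_i\rangle=-\varepsilon^2\|y(t)\|^2$, we obtain $\Phi_t(0)-\Phi_t(y(t))\lesssim\log(1/\varepsilon)$. There are thus $\lesssim\log(1/\varepsilon)$ iterations, each of Euclidean length at most $1/\varepsilon$. Lemma 2.3 applies to all of them. □

It remains to count the uncovered targets. Put $U(t):=\operatorname{span}\{y_1(t),\dots,y_m(t)\}$.

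**Proposition 3.4.** *Let $\varepsilon\le\delta\le1$.*

*(a) For every target $t$, we have $\dim U(t)=m-1$ and $\|y_i(t)\|\approx1/\varepsilon$ for all $i$.*

*(b) If $t,t'$ are targets with $\|t-t'\|_\infty\lesssim\delta$, then $|\langle u,x(t')-x(t)\rangle|\lesssim\delta\|u\|$ for all $u\in U(t)$.*

*(c) For fixed $i$ and $s$, the targets with $t_i=s$ can be split into $\lesssim\delta^{-q}$ cells of diameter $\lesssim\delta$.*

**Proof.** (a): Write $y=y(t)$ and $x=x(t)$. By (3.2) and (3.3),
$$\langle y_j,z^i-x\rangle\le n-\varrho\|y_j\|\qquad(j\ne i).$$
Since the $y_j$ sum to zero, $\sum_{j\ne i}\|y_j\|\ge\max_j\|y_j\|\gtrsim1/\varepsilon$. Summing the displayed inequalities gives $\langle y_i,z^i-x\rangle\gtrsim1/\varepsilon$. Hence $\|y_i\|\approx1/\varepsilon$ for every $i$, and then $\langle y_j,x-z^i\rangle\gtrsim1/\varepsilon$ for $j\neq i$.

Let $u=\sum_jc_jy_j$. Subtracting $\min_jc_j$ from all coefficients, we may assume that $c\ge0$ and that some $c_i$ is zero. Pairing $u$ with $x-z^i$ gives
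$$\textstyle\sum_jc_j\lesssim\varepsilon\|u\|.\tag{3.5}$$
In particular, every linear relation among the $y_j$ is a multiple of $\sum_jy_j=0$.

(b): The point $x(t')$ is within distance $\lesssim\varepsilon$ of $S_i(t'_i)$. By Lemma 2.1, it is within distance $\lesssim\delta$ of $S_i(t_i)$. So (3.3) gives $\langle y_i,x(t')-x\rangle\lesssim\delta/\varepsilon$. These $m$ numbers sum to zero, so the same bound holds for their absolute values. Now use (3.5).

(c): Say $i=1$. Project a point attaining $V(t)$ onto $S_1(s)$. By Lemma 2.1, the projection $u$ satisfies $F(u)\le t+C\varepsilon(0,1,\dots,1)$ with $C\lesssim1$. Any target $t'$ with $t'_1=s$ has $V(t')>0$, so $t_j'<t_j+C\varepsilon$ for some $j\ge2$. The same holds with $t$ and $t'$ exchanged. Therefore, if the $q$ bounded quantities $t_j-t_m$, $2\le j<m$, agree within $\delta$ with those of $t'$, then $\|t-t'\|_\infty\lesssim\delta$. □

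The next lemma bounds the number of separated points on a bounded part of the graph of a gradient. The bound improves whenever an eigenvalue of the Hessian is far from 1, in either direction.

**Lemma 3.5.** *Let $\Psi$ be self-concordant on $\mathbb R^n$, let $R\ge1$, and put $\chi(\alpha):=\min\{R,\max\{\alpha,1/\alpha\}\}$. Suppose that the balls $\{y:\|y-y_a\|_{y_a}\le\rho/32\}$ are pairwise disjoint, and that the points $y_a+\nabla\Psi(y_a)$ lie in a Euclidean ball of radius $\lesssim R$. For each $a$, let $\alpha_{a,j}^2$ be the eigenvalues of the quadratic form $\nabla^2\Psi(y_a)$ restricted to some subspace, which may depend on $a$. Then*
$$\sum_a\prod_j\chi(\alpha_{a,j})\lesssim R^n .$$

**Proof.** The Minty map $\mathcal M(y):=y+\nabla\Psi(y)$ is injective. Fix $a$, and put $H:=\nabla^2\Psi(y_a)$ and $J:=H^{1/2}+H^{-1/2}$. By (2.2), for $\|v\|\le\rho/32$,
$$\mathcal M(y_a+H^{-1/2}v)=\mathcal M(y_a)+Jv+H^{1/2}E(v),\qquad\|E(v)\|\le\|v\|/2 .$$
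We have $\|J^{-1}H^{1/2}\|\le1$. So, for $\|v_0\|\le\rho/64$, the map $v\mapsto v_0-J^{-1}H^{1/2}E(v)$ sends $\frac\rho{32}\mathbb B$ into itself and has a fixed point. The image under $\mathcal M$ of the $a$-th ball therefore contains $\mathcal M(y_a)+\frac\rho{64}J\mathbb B$.

These ellipsoids are disjoint. Shorten their semiaxes to at most $R$ and compare volumes. This proves the claim when every subspace is $\mathbb R^n$.

For a subspace, the $l$-th largest restricted eigenvalue is at most the $l$-th largest eigenvalue of $H$. Likewise, the $l$-th smallest is at least the $l$-th smallest of $H$. Use the first comparison for restricted eigenvalues that are at least 1, and the second for the others. No eigenvalue of $H$ is used twice. Since $\chi\ge1$ is nonincreasing on $]0,1]$ and nondecreasing on $[1,\infty[$, restriction can only decrease the product. □

**Proposition 3.6.** *One stage of Algorithm 1 meets $\tilde O(\varepsilon^{-\sigma})$ uncovered targets.*

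**Proof.** Suppose that $t$ is uncovered when it is examined. By Proposition 3.2(a), for some $i$ we have $\|y_i(t)-y'\|_{y'}>\rho/4$ at every recorded point $y'$ of the list $(i,t_i)$. Charge $t$ to that list. There are $\lesssim1/\varepsilon$ lists, so it suffices to bound the charges to one list by $\tilde O(\varepsilon^{-q+\tau})$.

Fix a list $(i,s)$, let $\Psi:=\Psi_{S_i(s)}$, and let $t^a$ be the targets charged to it. Write
$$y_a:=y_i(t^a),\quad x_a:=x(t^a)=\nabla\Psi(y_a),\quad H_a:=\nabla^2\Psi(y_a),\quad U_a:=U(t^a).$$
Step 2 stores a record within local distance $\rho/16$ of $y_a$. Hence $\|y_b-y_a\|_{y_a}\ge\rho/8$ for every later $b$. By (2.2), the local balls of radius $\rho/32$ are disjoint.

Let $\beta_0^2\le\dots\le\beta_q^2$ be the eigenvalues of $H_a$ restricted to $U_a$. We have $\varepsilon\le\beta_j\lesssim1$. Moreover $\beta_0\approx\varepsilon$, because $y_a\in U_a$, $\|y_a\|\approx1/\varepsilon$, and $\langle H_ay_a,y_a\rangle\lesssim1$ by Lemma 2.2. Splitting the targets into $\tilde O(1)$ classes, we may assume that
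$$\beta_j\approx\varepsilon^{1-\lambda_j}\qquad(1\le j\le q)$$
for a single vector $\lambda\in[0,1]^q$.

Take any $z\in[0,1]$, and put $\delta:=\varepsilon^{1-z}$ and $R:=\sqrt{\delta/\varepsilon}$. Consider the targets of our class in one cell of Proposition 3.4(c). Let $\Omega:=\operatorname{conv}\{x_a-x_b\}+\delta\mathbb B$, with $a,b$ ranging over these targets. By John's theorem, there is a positive definite $T$ with $T\mathbb B\subseteq\Omega\subseteq\sqrt n\,T\mathbb B$. Proposition 3.4(b) controls the support function of $\Omega$ on each $U_a$, and gives
$$\|Tu\|\approx\delta\|u\|\quad(u\in U_a).\tag{3.6}$$

Apply Lemma 3.5 to $\hat\Psi(y):=\Psi(RT^{-1}y)$ at the points $\hat y_a:=Ty_a/R$. By (3.6), $\|\hat y_a\|\lesssim R$. The gradients $\nabla\hat\Psi(\hat y_a)=RT^{-1}x_a$ are within $\sqrt nR$ of one another. For $u\in U_a$, the Rayleigh quotient of $\nabla^2\hat\Psi(\hat y_a)$ at $Tu$ is
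$$\frac{R^2\langle H_au,u\rangle}{\|Tu\|^2}\approx\frac{\langle H_au,u\rangle}{\delta\varepsilon\|u\|^2}.$$
On the subspace $TU_a$ we thus have $\alpha_{a,j}\approx\beta_j/\sqrt{\delta\varepsilon}$. In particular, $\chi(\alpha_{a,0})\approx R$. So the number of these targets in the cell is
$$\lesssim R^{\,n-q-1}\prod_{j=1}^q\max\Big\{1,\min\Big\{\frac\delta{\beta_j},\frac{\beta_j}\varepsilon\Big\}\Big\}.$$

There are $\lesssim\delta^{-q}$ cells, and $\nu=q-(n-q-1)/2$. The class therefore has $\lesssim\varepsilon^{-e(z)}$ elements, where
$$e(z)=q-\nu z+\sum_{j=1}^q\min\{(z-\lambda_j)_+,\lambda_j\}.$$
By (1.1), some $z$ gives $e(z)\le q-\tau$. □

We can now state the main result of this section.

**Theorem 3.7.** *Assume (A1), and let $n\ge m-1$, $\theta\in\,]0,1]$ and $\varepsilon\in\,]0,1/2]$. Algorithm 1 determines $V$ within $\varepsilon$ on a known set containing $\mathcal R_\theta$. For every $r$ in that set, it also provides a point of $K$ attaining $V(r)$ within $\varepsilon$. It uses at most*
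$$C\,\theta^{-p}\,\varepsilon^{-\sigma(n,m)}\log^p(1/\varepsilon)$$
*questions of the form "$f_i(x)\le s$?", where $p=p(n,m)$ and $C=C(n,m,K,L,\gamma)$.*

**Proof.** Step 0 costs $\lesssim1$ questions. By Propositions 3.3 and 3.6, a stage with parameter $\varepsilon'$ costs $\tilde O(\varepsilon'^{-\sigma})$, and we have seen that its errors are $\lesssim\varepsilon'$. Stop at the first stage whose error bound is at most $\varepsilon$, and sum the geometric series. □

## 4. Sharpness and the Whole Front

### 4.1. The Lower Bound

We construct about $\varepsilon^{-\sigma}$ efficient points at which the last objective can be changed independently. Each point is described by the digits of its objective values. Some digits are stored in the $d:=n-m+1$ spare coordinates, and the others in the slope of the last objective.

Assume first that $m-1\le n\le3m-5$, so that $0\le\nu\le q$ and $d=2(q-\nu)$. The next lemma decides which digits go where.

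**Lemma 4.1.** *For all positive integers $M,N$ there are integers $s_{jk},c_{jk}\ge0$, for $1\le j\le q$ and $1\le k\le N$, such that:*

*(a) $s_{jk}+c_{jk}\le2M$ and $\sum_jc_{jk}=Md$;*

*(b) if $s_{jk}>0$, then $2Mk+\sum_ls_{jl}\le2MN$;*

*(c) $\sum_{j,k}(s_{jk}+c_{jk})\ge2M((q-\tau)N-q)$.*

**Proof.** Let $\lambda$ be optimal in (1.1), and put $N_j:=\lfloor\lambda_jN\rfloor$. Build a network with the following arcs:

- from the source to each $j$, with capacity $2MN_j$;
- from $j$ to each level $k\le N-N_j$, with capacity $2M$;
- from each level to the sink, with capacity $2M\nu$.

A cut with $zN$ levels on the sink side has capacity at least
$$2M\Big[\nu(1-z)N+\sum_j\min\{N_j,(zN-N_j)_+\}\Big]\ge2M[(\nu-\tau)N-q].$$
Let $s_{jk}$ be an integral maximum flow on the middle arcs. Then (b) holds. Since $\sum_js_{jk}\le2M\nu$ and $Md=2M(q-\nu)$, we can choose the $c_{jk}$ as in (a). The max-flow min-cut theorem gives (c). □

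**Theorem 4.2.** *Let $n\ge m-1$, $K=\mathbb B$, $L=4m$, $\gamma=1/3$ and $0<\theta\le m^{-2}$. For every $\kappa>0$ and all sufficiently small $\varepsilon$, the following holds. Any randomized method that approximates $V$ within $\varepsilon$ on $\mathcal R_\theta$ with probability at least $2/3$, for every $F$ satisfying (A1), needs at least $\varepsilon^{-\sigma(n,m)+\kappa}$ oracle calls in the worst case. This remains true if the oracle returns strong subgradients.*

**Proof.** If $n>3m-5$, we build the points and vectors below in dimension $3m-5$ and pad them with zeros. So assume $n\le3m-5$.

In this proof, the constants in $O(\cdot)$ depend only on $m$. Fix a large $\Gamma$ depending only on $m$. Take $M,N$ and the integers of Lemma 4.1, and put
$$B:=\Gamma2^M,\qquad h_0:=(\Gamma^34^M)^{-N}.$$

*Step 1: digits.* A *word* is a family of integers $0\le X_{jk}<2^{s_{jk}}$ and $0\le Y_{jk}<2^{c_{jk}}$. For $j\le q$, define
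$$t_j:=\sum_kB^{-2k}(2^{s_{jk}}Y_{jk}+X_{jk}),\qquad p_j:=\sum_k\pi_{jk}X_{jk},\qquad\pi_{jk}:=\Gamma^{-k}2^{-(s_{j1}+\dots+s_{jk})}.$$
A vector in $\{0,\dots,2^M-1\}^d$ has $Md$ binary positions. For each $k$, assign $c_{jk}$ of them to $j$, disjointly. Let $W_{jk}$ be $B^{-k-1}$ times the vector that carries the bits of $Y_{jk}$ in those positions and zeros elsewhere. Put
$$w_k:=\sum_jW_{jk},\qquad w:=\sum_kw_k,\qquad W_j:=\sum_kW_{jk},\qquad P_j:=\sum_k\langle W_{jk},w_{\ge k}\rangle,$$
where $w_{\ge k}:=\sum_{l\ge k}w_l$ and $w_{<k}:=w-w_{\ge k}$. Both $\|W_{jk}\|$ and $\|w_{\ge k}\|$ are $O(B^{-k}/\Gamma)$.

Consider two words $a,b$, and let $\Delta$ denote the value at $b$ minus the value at $a$. Let $k_0$ be the first level at which some $Y$-digit differs. Let $k_j$ be the first level at which $(X_{jk},Y_{jk})$ differs. These levels are $\infty$ if no such difference occurs. Summing the geometric tails gives
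$$\|\Delta w\|\ge\tfrac12B^{-k_0-1},\qquad\|\Delta w_{<k}\|\le2\|\Delta w\|,\qquad\tfrac12B^{-2k_j}\le|\Delta t_j|\le B^{2-2k_j}.\tag{4.1}$$
Next,
$$Q_j:=\Delta P_j-\langle W_j(a),\Delta w\rangle=\sum_k\langle\Delta W_{jk},w_{\ge k}(b)\rangle-\sum_k\langle W_{jk}(a),\Delta w_{<k}\rangle .$$
Only levels $k\ge\max\{k_0,k_j\}$ contribute to the first sum, and only levels $k>k_0$ to the second. By (4.1),
$$|Q_j|\le O(1/\Gamma)\big(\min\{|\Delta t_j|,B^2\|\Delta w\|^2\}+\|\Delta w\|^2\big).\tag{4.2}$$

*Step 2: slopes.* The number $t_j$ determines its digits, so $p_j\in[0,1]$ is a function of $t_j$. Extend it by linear interpolation. Let $\Pi_j$ be its primitive vanishing at $0$, and put
$$D_j:=\Delta\Pi_j-p_j(a)\Delta t_j .$$
Suppose that $k:=k_j<\infty$. If $Y_{jk}$ differs between the two words, then $k_0\le k$, and (4.1) gives
$$|D_j|\le|\Delta t_j|\le4B^4\|\Delta w\|^2.\tag{4.3}$$
Otherwise only $X_{jk}$ differs, so $s_{jk}>0$. All interpolation nodes between $t_j(a)$ and $t_j(b)$ share $Y_{jk}$ and all earlier digits. At these nodes, $p_j(t)-\pi_{jk}B^{2k}t$ is within $2\pi_{jk}/\Gamma$ of a constant. The same is then true on the whole interval. By (4.1) and Lemma 4.1(b),
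$$D_j\ge\pi_{jk}\Big(\tfrac12B^{2k}|\Delta t_j|^2-\tfrac4\Gamma|\Delta t_j|\Big)\ge\frac{\pi_{jk}B^{-2k}}{16}\ge\frac{h_0}{16}.\tag{4.4}$$

*Step 3: points, values and normals.* Let $\mathcal A$ be the set of pairs consisting of a word and a number $t_{m-1}\in h_0\mathbb Z\cap[0,1/\Gamma]$. Set $W_{m-1}$, $P_{m-1}$ and $Q_{m-1}$ equal to zero. For $a\in\mathcal A$, the inverse function theorem gives $u\in\mathbb R^{m-1}$ with $\|u\|=O(1/\Gamma)$ such that
$$u_i+\|u\|^2+\|w\|^2-mu_i^2-2mP_i=t_i\qquad(i<m).\tag{4.5}$$
Put $x_a:=(u,w)\in\mathbb R^n$ and $G(u,w):=\|u\|^2+\|w\|^2-\sum_iu_i$. With $e_i$ the standard basis of $\mathbb R^{m-1}$, define
$$v_{a,i}:=t_i,\qquad g_{a,i}:=(e_i+2u-2mu_ie_i,\ 2w-2mW_i)\qquad(i<m),$$
$$v_{a,m}:=G(x_a)+B^{-5}\sum_{j\le q}\Pi_j,\qquad g_{a,m}:=\nabla G(x_a)+B^{-5}\sum_{j\le q}p_jg_{a,j}.$$
Since $\nabla G(x_a)+\sum_{i<m}g_{a,i}=0$, we have
$$\sum_{j\le q}(1-B^{-5}p_j)g_{a,j}+g_{a,m-1}+g_{a,m}=0.\tag{4.6}$$

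For distinct $a,b\in\mathcal A$, let $E_i:=\Delta v_i-\langle g_{a,i},\Delta x\rangle$. For $i<m$, equation (4.5) gives
$$E_i=\|\Delta x\|^2-m(\Delta u_i)^2-2mQ_i .$$
The quantities $g_{a,i}-(e_i,0)$, $\Delta x$ and $\Delta t_i$ are all $O(1/\Gamma)$. The two expressions for $E_i$, together with (4.2), therefore give $|\Delta u_i|\le2|\Delta t_i|+O(\|\Delta x\|/\Gamma)$. Hence $(\Delta u_i)^2\le O(1/\Gamma)(|\Delta t_i|+\|\Delta x\|^2)$. For large $\Gamma$ we obtain
$$E_i+\tfrac12|\Delta v_i|\ge\tfrac14\|\Delta x\|^2,\qquad|E_i|\le O(B^2)\|\Delta x\|^2\qquad(i<m).\tag{4.7}$$
For the last objective, (4.3), (4.4) and (4.7) give
$$E_m=\|\Delta x\|^2+B^{-5}\sum_{j\le q}(D_j+p_j(a)E_j)\ge\tfrac12\|\Delta x\|^2+B^{-5}\sum_{j\le q}(D_j)_+ .$$
Put $h:=B^{-5}h_0/24$. We claim that
$$E_m+\tfrac12|\Delta v_m|\ge\tfrac14\|\Delta x\|^2+\tfrac32h.\tag{4.8}$$
If some $Y$-digit differs, then $\|\Delta w\|^2\ge h_0/(4B^2)$ by (4.1). If only $X$-digits differ, then (4.4) applies to some $j$. If the words agree, summing (4.5) over $i$ shows that $|\Delta v_m|=|\Delta t_{m-1}|\ge h_0$. In each case (4.8) follows.

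*Step 4: the objectives.* Let $\psi(s):=\min\{2s,2s/3\}$, whose inverse is $v\mapsto v+|v|/2$. Define
$$\varphi_{a,i}(x):=v_{a,i}+\psi\big(\langle g_{a,i},x-x_a\rangle+\tfrac14\|x-x_a\|^2\big).$$
The inner quadratic is strongly convex with modulus $1/2$, and the slopes of $\psi$ lie in $[2/3,2]$. So each $\varphi_{a,i}$ is strongly quasiconvex with modulus $1/3$ and $4m$-Lipschitz on $\mathbb B$. By (4.7) and (4.8), for $a\ne b$,
$$\varphi_{a,i}(x_b)\le v_{b,i}\quad(i<m),\qquad\varphi_{a,m}(x_b)\le v_{b,m}-h .$$
For $\omega\in\{0,1\}^{\mathcal A}$, let $F^\omega$ have the components
$$f_i:=\max_a\varphi_{a,i}\quad(i<m),\qquad f_m:=\max_a\,(\varphi_{a,m}+h\omega_a).$$
Each $F^\omega$ satisfies (A1). Write $v_a:=(v_{a,1},\dots,v_{a,m})$. By (4.6), $V(v_a)\ge0$. If $\omega_a=0$, then $F^\omega(x_a)=v_a$, so $V(v_a)=0$.

If $\omega_a=1$, then $V(v_a)>\vartheta:=h/(3m)$. Indeed, $F^\omega(x)\le v_a+\vartheta\mathbf 1$ would give $\langle g_{a,i},x-x_a\rangle\le3\vartheta/2$ for $i<m$, and $\langle g_{a,m},x-x_a\rangle\le(\vartheta-h)/2$. By (4.6), this forces $h\le(3m-2)\vartheta$, which is false.

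We next check that $v_a\in\mathcal R_\theta$. Put $e_m:=-\sum_{i<m}e_i$. For each $i$ there is $u^i$ with $\|u^i\|\le1/m$ and $\langle e_j,u^i\rangle=-m^{-2}$ for all $j\ne i$. All $x_a$, $v_a$ and $g_{a,j}-(e_j,0)$ are $O(1/\Gamma)$, and so is $h$. Evaluating at $(u^i,0)$ gives $V_i(v_a)\le-\frac32m^{-2}+O(1/\Gamma)\le-\theta$.

*Step 5: counting the calls.* Order $\mathcal A$. For each objective, let the oracle select the first active piece and return $\xi$, defined as $2/3$ times the gradient of its inner quadratic. This vector is nonzero on $\mathbb B$. For $x'\in\mathbb B$ and $\lambda\in[0,1]$, it satisfies
$$\max\{f_i(x'),f_i(x)\}\ge f_i(x)+\lambda\langle\xi,x'-x\rangle+\tfrac\lambda6\|x'-x\|^2 .$$
So $\xi$ belongs to the strong subdifferential $\partial^K_{1,1/3}f_i(x)$ of [10].

Run a method making at most $Q$ calls on the instance $\omega\equiv1$. Each call selects one piece of $f_m$. Hence some $a$ is selected with probability at most $Q/|\mathcal A|$. Changing $\omega_a$ to $0$ alters no answer in which $a$ is not selected. If $2\varepsilon<\vartheta$, no output is correct for both instances. Success with probability $2/3$ on both therefore requires $Q\ge|\mathcal A|/3$.

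By Lemma 4.1(c), $|\mathcal A|\ge c\,4^{MN\sigma}$, while $\vartheta=c'(\Gamma^34^M)^{-N}$. Here $c,c'>0$ do not depend on $N$. Fix $M$ so large that $\sigma\log4^M/\log(\Gamma^34^M)>\sigma-\kappa$. Then take the largest $N$ with $2\varepsilon<\vartheta$. This proves the theorem. □

**Remark 2.** The exponent $\sigma$ also measures the information contained in the front. The yes/no answers received by Algorithm 1 describe the $\theta$-interior within $\varepsilon$ using $\tilde O(\varepsilon^{-\sigma})$ bits. The $2^{|\mathcal A|}$ problems $F^\omega$ show that $\varepsilon^{-\sigma+o(1)}$ bits are necessary.

### 4.2. The Whole Front

**Theorem 4.3.** *Let $K=\mathbb B$, $L=4m$ and $\gamma=1/3$. Let $Q(\varepsilon)$ be the least worst-case number of oracle calls needed to approximate $V$ within $\varepsilon$ on all of $\mathbb R^m$ under (A1). For deterministic and for randomized methods:*

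*(a) if $n\ge3m-5$, then $Q(\varepsilon)=\varepsilon^{-(m-1)+o(1)}$;*

*(b) if $n\le m-1$, then $Q(\varepsilon)=\varepsilon^{-(n+1)/2+o(1)}$;*

*(c) if $n<3m-5$, then $Q(\varepsilon)=O(\varepsilon^{-(m-1)+c})$ for some $c=c(n,m)>0$.*

*The upper bounds hold for every $K$, $L$ and $\gamma$.*

**Proof.** The lower bounds follow from Theorem 4.2 and Lemma 2.4. In (b), use $n+1$ objectives and repeat the first one.

For the upper bounds, note that if $\min_jr_j=0$, then replacing each $r_j$ by $\min\{r_j,2D\}$ does not change $V(r)$. It thus suffices to treat bounded $r$, with one chosen coordinate equal to zero. Each value $V(r)$ or $V_i(r)$ is the minimum of a Lipschitz quasiconvex function. The ellipsoid method computes it within $\varepsilon$ with $O(\log(1/\varepsilon))$ calls. A grid now proves (a).

(b): We follow [5]. Approximately minimize each $f_i$, and consider the levels $s\in\varepsilon\mathbb Z$ that exceed the computed minimum by at least $\varepsilon$. Take a $\sqrt\varepsilon$-net of a sphere surrounding $K$ at distance at least 1. For each net point $p$, compute $x_p\in S_i(s)$ with $\|x_p-p\|^2\le\operatorname{dist}(p,S_i(s))^2+\varepsilon$.

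Let $v$ be a unit vector and let $x$ maximize $\langle v,\cdot\rangle$ on $S_i(s)$. Choose $p$ within $\sqrt\varepsilon$ of the point where $x+\mathbb R_+v$ meets the sphere. Expanding $\|x_p-p\|^2\le\|x-p\|^2+\varepsilon$ gives $\langle v,x-x_p\rangle\le\varepsilon$. Hence $\operatorname{conv}\{x_p\}$ is within $\varepsilon$ of $S_i(s)$. The $O(1/\varepsilon)$ relevant levels determine $F$ within $O(\varepsilon)$, at a total cost of $\tilde O(\varepsilon^{-(n+1)/2})$.

(c): By (b), we may assume $n\ge m-1$. Then $\tau>0$. Let $\theta\in[\varepsilon,1]$ and run Algorithm 1. Outside the set that it treats, we have
$$V=\max_i\,\min\{V,V_i+\theta\}.$$
Fix $i$. Fix the coordinates $r_j$, $j\ne i$, on an $\varepsilon$-grid, with one of them zero. There are $O(\varepsilon^{-(m-2)})$ choices. As a function of $r_i$, the quantity $\min\{V,V_i+\theta\}$ is monotone and 1-Lipschitz, and its range has length at most $\theta$.

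Evaluate it within $\varepsilon$, and bisect every interval whose computed endpoint values differ by more than $3\varepsilon$. At most $\theta/\varepsilon$ intervals are split at each of $O(\log(1/\varepsilon))$ depths. The function is then known within $O(\varepsilon)$. Up to logarithms, the total cost is
$$O\big(\theta^{-p}\varepsilon^{-(m-1)+\tau}+\theta\,\varepsilon^{-(m-1)}\big).$$
We may assume $p\ge\tau$. Taking $\theta=\varepsilon^{\tau/(p+1)}$ proves (c). □

## 5. Conclusions

For Lipschitz strongly quasiconvex objectives in fixed dimension $n\ge m-1$, the oracle complexity of the interior of the Pareto front has exponent $\sigma(n,m)$. Subgradients do not lower this exponent, and neither does randomization. For the whole front, sharing information between scalarizations saves a power of $\varepsilon$ exactly when $n<3m-5$.

Two questions remain open. For $m\le n\le3m-6$, we have shown only that the exponent of the whole front is at least $\sigma(n,m)$ and strictly less than $m-1$. We do not know whether it equals $\sigma(n,m)$. Also, the analysis of Algorithm 1 uses strong quasiconvexity only through the convexity of sublevel sets and Lemma 2.1. We do not know whether the same exponent holds for quasiconvex objectives without that error bound.
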